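# Sharp minimax rates for model-free prediction of conditional exceedances in planar max-mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-mixture models are used to predict the probability of exceeding a high level at a site without data, given an exceedance at a station. We determine how accurate this prediction can be when neither component of the mixture has a parametric form. We consider all stationary, isotropic, stochastically continuous max-mixtures of a max-stable and an inverted max-stable process in the plane, observed through $N$ independent replicates. The minimax absolute error is found up to universal constants, for every network of at least two stations, every target distance and every unit Fréchet level $z\ge1$. It is the sum of two terms. The first is the square root of the relative gap between the target distance and the distances present in the network. The second changes regime as $z$ grows, and vanishes exactly when $\log z=o(\sqrt N)$. A rank-based predictor that uses two stations attains the bound. As an application, we compare random networks with square grids.

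## 1. Introduction

Max-stable processes are the usual models for spatial maxima (de Haan, 1984; Schlather, 2002). For a stationary isotropic process $Z$ with unit Fréchet margins, dependence at level $z$ is summarized by
$$\chi(h,z)=\mathbb P\{Z(s')>z\mid Z(s)>z\},\qquad \|s-s'\|=h .$$
The pair is asymptotically dependent if this probability has a positive limit as $z\to\infty$, and asymptotically independent if the limit is zero. To cover both situations, Wadsworth and Tawn (2012) introduced the max-mixture
$$Z(s)=\max\{aX(s),(1-a)Y(s)\},\qquad a\in[0,1].\tag{1.1}$$
Here $X$ is max-stable, and we take $Y$ to be inverted max-stable. Parametric inference for this model is studied by Bacro et al. (2016), Ahmed et al. (2017) and Abu-Awwad et al. (2017).

Abu-Awwad et al. (2018) proposed a model-free approach. At a given distance, both the $F^\lambda$-madogram and $\chi(h,z)$ depend only on $a$ and on two extremal coefficients. They estimate these numbers and prove that their choice of $a$ is consistent under two injectivity hypotheses. They then predict $\chi(h_0,z)$ at a site without data, by averaging the fitted coefficients over station distances close to $h_0$. This last step extrapolates in distance and in level, and it is assessed only through diagnostic plots.

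We determine how far this step can be improved, by any method. Let $\delta$ be the relative gap between $h_0$ and the closest distance between two stations, capped at 1, and let $L=1+\log z$. Over the planar class defined in Section 2, the minimax absolute error from $N$ independent replicates has order
$$\sqrt\delta+\min\left\{1,\ \frac{L^2}{\sqrt N},\ \left(\frac{L/\sqrt N}{\log(e+\sqrt N/L)}\right)^{1/2}\right\}.\tag{1.2}$$
The upper bound requires no identifiability hypothesis and no smoothness beyond continuity in probability. The lower bound covers predictors that know the margins and use all stations jointly. Its constant does not depend on the number of stations.

Related work treats different questions. Drees and de Haan (2015) estimate probabilities of remote failure sets under asymptotic tail conditions. Bobbia and Stoev (2026) and Makogin et al. (2026) predict extreme events or field values. Wang and Ghosh (2026) estimate isotropic covariances nonparametrically, and Bachoc (2014) studies the benefit of irregular sampling in parametric Gaussian models. We know of no earlier rate, upper or lower, for the present problem.

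Section 2 describes the models and states the main theorem. The predictor is analysed in Section 3, and the lower bounds are proved in Section 4. Section 5 gives examples of networks, and Section 6 concludes. Two lemmas are proved in the appendices.

## 2. Spatial max-mixture processes: models and risk

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.1. Max-mixture models

A simple max-stable process $X$ has unit Fréchet margins and satisfies
$$\mathbb P\{X(s)\le z,X(s')\le z\}=e^{-\theta_X(h)/z},\qquad \theta_X(h)\in[1,2].$$
If $Y'$ is simple max-stable with extremal coefficient $\theta_Y$, then $Y=-1/\log(1-e^{-1/Y'})$ is called inverted max-stable.

Let $\mathcal M$ be the class of all processes (1.1) on $\mathbb R^2$ in which $X$ and $Y$ are of these two types, independent, stationary, isotropic and continuous in probability. Ergodicity is not required.

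Write $p=(a,\theta_X(h),\theta_Y(h))\in\mathcal P=[0,1]\times[1,2]^2$, $b=1-a$ and $t=1/z$. By independence, the probability that $Z$ is at most $z$ at both sites is
$$S_p(t)=e^{-a\theta_Xt}\{2e^{-bt}-1+(1-e^{-bt})^{\theta_Y}\}.\tag{2.1}$$
This gives the prediction formula of Abu-Awwad et al. (2018, Lemma 5.1):
$$\chi(h,z)=\chi_p(z):=\frac{1-2e^{-t}+S_p(t)}{1-e^{-t}}.\tag{2.2}$$

### 2.2. The prediction problem

We observe $N\ge1$ independent copies $Z_1,\dots,Z_N$ of $Z$ at distinct stations $s_1,\dots,s_K$, with $K\ge2$. Let $\mathcal H$ be the set of distances between distinct stations. For $h_0>0$ and $z\ge1$, define
$$\mathcal R=\inf_{\widehat\chi}\sup_{Z\in\mathcal M}\mathbb E\,|\widehat\chi-\chi(h_0,z)|,$$
where $\widehat\chi$ ranges over all measurable functions of the data. Put
$$\delta=\min\Big\{1,\min_{h\in\mathcal H}|h/h_0-1|\Big\},\qquad L=1+\log z,$$
$$\varphi(x)=\sqrt{\frac{x}{\log(e+1/x)}},\qquad \omega_L(\sigma)=\min\{1,L^2\sigma,\varphi(L\sigma)\},$$
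with $\varphi(0)=0$. Note that $\min(1,x)\le C\varphi(x)$. Also, $\omega_L$ is nondecreasing and $\omega_L(\sigma)/\sigma$ is nonincreasing.

**Theorem 2.1.** *For every planar network with $K\ge2$, and all $N\ge1$, $h_0>0$ and $z\ge1$,*
$$\mathcal R\asymp\sqrt\delta+\omega_L(N^{-1/2}).$$

This follows from Theorem 3.4 and Propositions 4.1 and 4.4.

## 3. A rank-based predictor for spatial max-mixture models

### 3.1. Extrapolation in distance

Isotropy in the plane forces some regularity. The argument is classical and goes back to Schoenberg (1938).

**Proposition 3.1.** *If $Z\in\mathcal M$, then $|\chi(h,z)-\chi(h_0,z)|\le C|h/h_0-1|^{1/2}$ for all $h,h_0,z>0$.*

*Proof.* The function $s\mapsto\chi(\|s\|,z)$ is continuous, radial and positive definite, with value 1 at the origin. By Schoenberg's theorem, $\chi(h,z)$ is a probability mixture of the Bessel functions $J_0(rh)$, $r\ge0$.

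We may assume $d=|h/h_0-1|\le1/2$. The bounds $|J_0(x)|,|J_0'(x)|\le Cx^{-1/2}$ give
$$|J_0(rh)-J_0(rh_0)|\le C\min\{(rh_0)^{-1/2},\,d\,(rh_0)^{1/2}\}\le C\sqrt d .\qquad\square$$

### 3.2. Extrapolation in level

The map $p\mapsto S_p$ is not injective. For instance, $S_p$ is an exponential function whenever $\theta_Y\in\{1,2\}$. We therefore compare the functions $S_p$ directly, using a Bernstein-type inequality for analytic families. Such inequalities are known (Fefferman and Narasimhan, 1995; Roytwarf and Yomdin, 1997). The version we need is proved in Appendix A.

**Lemma 3.2.** *Let $f$ be holomorphic on $\mathcal U\times\Omega$, where $\mathcal U\subset\mathbb C^n$ is open and $\Omega\subset\mathbb C$ is open and connected. Let $P\subset\mathcal U$ and $\mathcal K\subset\Omega$ be compact, and let $I\subset\Omega$ be a nondegenerate segment. There is $A<\infty$ such that $\sup_{\mathcal K}|f(p,\cdot)|\le A\sup_I|f(p,\cdot)|$ for all $p\in P$.*

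**Proposition 3.3.** *Let $p,p'\in\mathcal P$ and $\sigma=\sup_{1/2\le t\le1}|S_p(t)-S_{p'}(t)|$. For every $z\ge1$,*
$$|\chi_p(z)-\chi_{p'}(z)|\le C\omega_L(\sigma).$$
*If $a<1$, the left side is also at most $CL\sigma/(1-a)^2$.*

*Proof.* Put $\alpha=a\theta_X$, $\varepsilon=\theta_Y-1$, $\beta=b^{1+\varepsilon}$ and $m=\beta\varepsilon$. Primes refer to $p'$. The function $g(x)=(1-e^{-x})/x$ has a holomorphic logarithm on $|x|<2\pi$. Define
$$\mathcal S_p(t,w)=e^{-\alpha t}\{2e^{-bt}-1+\beta e^{\varepsilon w}\,t\,g(bt)^{1+\varepsilon}\},$$
so that $S_p(t)=\mathcal S_p(t,\log t)$ and $\mathcal S_p(0,w)=1$.

Treat $\alpha,b,\beta,\varepsilon$ and their primed versions as independent complex parameters, with $|b|,|b'|<2$. Lemma 3.2, with $\Omega=\{\operatorname{Re}w<1\}$ and $I=[-\log2,0]$, gives
$$|\mathcal S_p(e^w,w)-\mathcal S_{p'}(e^w,w)|\le C\sigma,\qquad w\in i[0,6\pi].\tag{3.1}$$

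**Step 1. Separating $t$ from $\log t$.** At least one of the intervals $(0,\frac13)$, $(\frac13,\frac23)$, $(\frac23,1)$ contains neither $\varepsilon$ nor $\varepsilon'$. Take the rightmost such interval. If $\varepsilon$ lies to its right, call $\varepsilon$ *shifted* and put $d=\varepsilon-1$. Otherwise put $d=\varepsilon$. Define $d'$ in the same way. The numbers $0,d,d'$ lie in an interval of length $2/3$.

In $(\mathcal S_p-\mathcal S_{p'})/t$, replace $e^{\varepsilon w}$ by $te^{dw}$ if $\varepsilon$ is shifted, and do likewise for $\varepsilon'$. This changes nothing when $t=e^w$. By Newton's interpolation formula, the resulting function has the form
$$D(t,w)=\sum_{j=0}^2A_j(t)E_j(w).$$
Here the $A_j$ are holomorphic on $|t|<2\pi$, and $E_0,E_1,E_2$ are the divided differences of $x\mapsto e^{xw}$ at $(0)$, $(0,d)$ and $(0,d,d')$. They satisfy
$$|E_j(w)|\le|w|^j\max_{x\in\{0,d,d'\}}|e^{xw}|.\tag{3.2}$$

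A point $t$ of the unit circle has three consecutive logarithms $w_0,w_1,w_2$ in $i[0,6\pi]$. By Vandermonde's formula,
$$|\det(E_j(w_l))|=\prod_{x\in(d,\,d',\,d'-d)}\left|\frac{2\sin\pi x}{x}\right|\ge c,$$
with continuous extension at $x=0$. Hence (3.1) gives $|A_j(t)|\le C\sigma$ on the unit circle. By the maximum principle, the same holds on the unit disc.

Now let $t=1/z$. Schwarz's lemma and (3.2) show that
$$|D(t,\log t)-D(0,\log t)|\le C\sigma t^{1/3}L^2\le C\sigma .$$
Since $1-e^{-t}\ge t/2$, we obtain
$$|\chi_p(z)-\chi_{p'}(z)|\le2|D(0,\log t)|+C\sigma.\tag{3.3}$$

**Step 2. The leading term.** Suppose first that some exponent is shifted. Then $D(0,w)=B_0+B_1e^{xw}$ with $x\ge0$, so for $w\le0$,
$$|D(0,w)|\le|D(0,0)|+|w|\,|\partial_wD(0,0)|.$$
Thus (3.3) is at most $CL\sigma$, and both assertions follow.

Suppose from now on that neither exponent is shifted. Then (3.2) bounds (3.3) by $CL^2\sigma$. Moreover, $D(0,w)$ is a constant plus $\beta e^{\varepsilon w}-\beta'e^{\varepsilon'w}$. Its first two derivatives at 0 are $O(\sigma)$, whence
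$$|m-m'|+(m+m')|\varepsilon-\varepsilon'|\le C\sigma.\tag{3.4}$$

It remains to bound $\Delta=|\beta(1-t^\varepsilon)-\beta'(1-t^{\varepsilon'})|$. By symmetry assume $\beta\ge\beta'$, and discard the trivial case $\beta=0$. The function $(m,\beta)\mapsto\beta(1-t^{m/\beta})$ is $L$-Lipschitz in $m$ and is at most $mL$. In $\beta$ it is concave and nondecreasing, with limit 0 at 0. Therefore
$$\Delta\le L|m-m'|+mL(\beta-\beta')/\beta.$$
We show in Step 3 that
$$m\log(e/\beta)\,(\beta-\beta')\le C\sigma.\tag{3.5}$$
Since $\beta\log(e/\beta)\le1$, it follows that $\Delta\,\beta\log(e/\beta)\le CL\sigma$. As $\Delta\le\beta$, we get $\Delta^2\log(e/\Delta)\le CL\sigma$, and hence $\Delta\le C\varphi(L\sigma)$. This proves the first assertion. The second follows from $\beta\ge\bar b^2$, where $\bar b=\max(b,b')$.

**Step 3. Proof of (3.5).** The left side of (3.5) is at most
$$\varepsilon(\beta-\beta')=m-m'+\beta'(\varepsilon'-\varepsilon).$$
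By (3.4), this is at most $C\sigma$ if $\varepsilon'\le\varepsilon$ or $\varepsilon'>1/4$. We may thus assume $\varepsilon,\varepsilon'\le1/4$.

With $y=\beta e^{\varepsilon w}$, the coefficient of $t^2$ in $-2\log\mathcal S_p(t,w)$ is $2b^2-3by+y^2+\varepsilon by$. Its value at $w=0$ minus its derivative at $w=0$ equals $mU(b,\varepsilon)$, where
$$U(b,\varepsilon)=\frac{2b^{1-\varepsilon}-3b+b^{1+\varepsilon}}{\varepsilon}+(4-\varepsilon)b-2b^{1+\varepsilon}.$$
So $mU(b,\varepsilon)$ is a fixed polynomial in finitely many bounded Taylor coefficients of $\mathcal S_p$. By Step 1, $\mathcal S_p-\mathcal S_{p'}=tD$ is $O(\sigma)$ on the unit bidisc. Hence
$$|mU(b,\varepsilon)-m'U(b',\varepsilon')|\le C\sigma .$$

On $[0,1]\times[0,1/4]$, the continuous extension of $U$ is bounded and uniformly Lipschitz in $\varepsilon$. Indeed, the numerator of its first term vanishes at $\varepsilon=0$ and has bounded first and second derivatives in $\varepsilon$. So (3.4) gives $m|U(b,\varepsilon)-U(b',\varepsilon)|\le C\sigma$. Furthermore,
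$$\partial_bU=2(1-\varepsilon)\frac{b^{-\varepsilon}-1}{\varepsilon}-(1+\varepsilon)\frac{1-b^\varepsilon}{\varepsilon}+3-\varepsilon-2(1+\varepsilon)b^\varepsilon\ge(1-3\varepsilon)\log\frac eb .$$
Thus $m\log(e/\bar b)|b-b'|\le C\sigma$. Finally,
$$\beta-\beta'\le2|b-b'|+\bar b\log(e/\bar b)|\varepsilon-\varepsilon'|,\qquad \log(e/\beta)\le2\log(e/\bar b).$$
Together with (3.4) and $\bar b\log^2(e/\bar b)\le C$, these inequalities prove (3.5). $\square$

### 3.3. The predictor

Choose stations $s_j,s_k$ whose distance is closest to $h_0$. Let $\widehat F_j,\widehat F_k$ be their empirical distribution functions, and put
$$\widehat S(t)=\frac1N\sum_{i=1}^N\mathbf 1\{\widehat F_j(Z_i(s_j))\le e^{-t},\ \widehat F_k(Z_i(s_k))\le e^{-t}\}.$$
Let $\widehat p$ be a measurable minimizer of $\sup_{1/2\le t\le1}|\widehat S(t)-S_p(t)|$ over $\mathcal P$. It depends only on ranks, and it does not depend on $z$.

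**Theorem 3.4.** *For all $Z\in\mathcal M$ and $z\ge1$,*
$$\mathbb E|\chi_{\widehat p}(z)-\chi(h_0,z)|\le C\{\sqrt\delta+\omega_L(N^{-1/2})\}.$$

*Proof.* Let $p$ be the true parameter of the chosen pair, and let $F$ be the unit Fréchet distribution function. The variable $\max\{F(Z(s_j)),F(Z(s_k))\}$ has a 2-Lipschitz distribution function $G$. If $G_N$ is its empirical version, then
$$\|\widehat S-S_p\|_\infty\le\|G_N-G\|_\infty+2\max_{l\in\{j,k\}}\|\widehat F_l-F\|_\infty .$$
Put $\sigma=\sup_{[1/2,1]}|S_{\widehat p}-S_p|\le2\|\widehat S-S_p\|_\infty$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\sigma\le CN^{-1/2}$. Since $\omega_L(\sigma)\le(1+\sqrt N\sigma)\,\omega_L(N^{-1/2})$, the result follows from Propositions 3.1 and 3.3. $\square$

**Remark 3.5.** If $a<1$, the same proof bounds the risk by $C\{\sqrt\delta+(1-a)^{-2}L/\sqrt N\}$. Any loss beyond the order $L/\sqrt N$ in the level term is therefore due to mixing coefficients near 1.

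## 4. Lower bounds

### 4.1. Two processes that agree at all stations

**Proposition 4.1.** *For every network and every $h_0>0$, there are two max-stable processes in $\mathcal M$ that have the same joint law at the stations and whose values of $\chi(h_0,z)$ differ by at least $c\sqrt\delta$ for all $z\ge1$. In particular, $\mathcal R\ge c\sqrt\delta$.*

*Proof.* We may assume $h_0=1$ and $\delta>0$. We use a thin rectangle, as in Knapp's example from Fourier restriction theory. Let $R=[0,\delta/2]\times[0,\sqrt\delta/2]$ and $e_1=(1,0)$. The autocorrelations of $(\mathbf 1_R\pm\mathbf 1_{R+e_1})/\sqrt{2|R|}$ are
$$\Gamma(x)\pm\tfrac12\{\Gamma(x-e_1)+\Gamma(x+e_1)\},\qquad \Gamma(x)=(1-2|x_1|/\delta)_+(1-2|x_2|/\sqrt\delta)_+ .$$
Their rotational averages $\rho_\pm$ are continuous isotropic correlation functions.

If $\Gamma(x-e_1)>0$, then $1-\delta<\|x\|<1+\delta$. So $\rho_+=\rho_-$ on $\mathcal H$. On the unit circle, $\Gamma(x-e_1)\ge1/4$ whenever $x$ makes an angle of at most $\sqrt\delta/4$ with $e_1$. So $\rho_+(1)-\rho_-(1)\ge c\sqrt\delta$.

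Take the extremal Gaussian processes of Schlather (2002) with correlations $\rho_\pm$. Their laws at the stations depend only on the correlation matrix, and therefore coincide. Their extremal coefficients are $1+\sqrt{(1-\rho_\pm)/2}$, which differ by at least $c\sqrt\delta$ at distance 1. For $a=1$ and $z\ge1$, formula (2.2) gives $|\partial\chi_p/\partial\theta_X|\ge e^{-2}$. $\square$

### 4.2. Storms with holes

For the second term of (1.2), we construct processes that remain hard to distinguish on every network.

Fix a centred stationary isotropic Gaussian field whose correlation is continuous and vanishes at distance $h_0$. A *hole of size $y$* is the union of $y$ independent copies of the set where this field is positive. It misses a given point with probability $2^{-y}$. It misses two given points at distance $h_0$ with probability $4^{-y}$.

A *shape* is a list $\zeta=(r_1,y_1,\dots,r_n,y_n;u)$, with integers $n,u\ge0$, depths $0<r_1<\dots<r_n$ and sizes $y_j\in\{1,2\}$. Given independent holes $B_0,B_1,\dots,B_n$ of sizes $u,y_1,\dots,y_n$, put
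$$W_\zeta(s)=\mathbf 1\{s\notin B_0\}\min\big(\{1\}\cup\{e^{-r_j}:j\ge1,\ s\in B_j\}\big).$$
The *storm* with onset $t>0$ and shape $\zeta$ is $W_\zeta/t$. The shape $\varnothing$, for which $n=u=0$, is called *flat*.

Densities on shapes are taken with respect to Lebesgue measure in the depths and counting measure in the other variables. We often give a density through its generating function $\sum_uw^u(\cdot)$ in the variable $u$.

Let $\mu$ be a finite measure on shapes. The maximum of a Poisson family of storms with intensity $dt\,\mu(d\zeta)$ has the form $aX$, with $X$ simple max-stable. For $\|s-s'\|=h_0$,
$$a=\int\mathbb EW_\zeta(s)\,d\mu,\qquad a\theta_X(h_0)=\int\mathbb E\max\{W_\zeta(s),W_\zeta(s')\}\,d\mu.\tag{4.1}$$
The process $X$ is stationary, isotropic and continuous in probability.

Suppose that $Z$ is a maximum of storms, and let $T$ be the first onset of a flat one. Then $Z\ge1/T$, so later storms play no role. We *censor* a storm with onset $t<T$ by deleting the holes deeper than $\log(T/t)$ from its list and adding their sizes to $u$. This does not change its maximum with $1/T$.

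Let $\mathcal D$ be the set of onsets and censored shapes of the storms before $T$. Given $(T,\mathcal D)$, the values of $Z$ on any network can be generated by drawing the holes. We may therefore apply the following standard two-point bound (see Tsybakov, 2009, Chapter 2) to $(T,\mathcal D)$.

**Lemma 4.2.** *Let $(Z_\tau)_{0\le\tau\le1}\subset\mathcal M$ be generated, through a kernel not depending on $\tau$, from a variable whose positive density is $C^1$ in $\tau$ and has Fisher information at most $\mathcal I$. If $\chi(h_0,z)$ is $C^1$ in $\tau$ and $|\partial_\tau\chi(h_0,z)|\ge\Delta$, then*
$$\mathcal R\ge\tfrac14\Delta\min\{1,(N\mathcal I)^{-1/2}\}.$$

*Proof.* By the Cauchy–Schwarz inequality, the densities satisfy $\int(\sqrt{f_\tau}-\sqrt{f_0})^2\le\tau^2\mathcal I/4$. For $\tau=\min\{1,(N\mathcal I)^{-1/2}\}$, the two $N$-samples are therefore within $1/2$ in total variation, while the targets differ by at least $\tau\Delta$. $\square$

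As a first example, give mass $\kappa=1/4+\tau/2$ to $\varnothing$ and mass $2(1-\kappa)$ to the shape with $n=0$, $u=1$. Then $a=1$ and $\theta_X(h_0)=(3-\kappa)/2$. The likelihood of $(T,\mathcal D)$ is $\kappa e^{-(2-\kappa)T}\{2(1-\kappa)\}^{|\mathcal D|}$, and its Fisher information is bounded. Hence
$$\mathcal R\ge cN^{-1/2}\qquad\text{for all }z\ge1.\tag{4.2}$$

### 4.3. A least favourable family

We now increase the weight of $Y$ while bringing $Y$ closer to complete dependence. The process $X$ is adjusted to cancel most of this change at moderate levels.

Let $b_*$ be a small universal constant. Suppose that $z>1$ and
$$0<b_0\le b_*,\qquad \ell_0=\log(1/b_0),\qquad \xi_0:=1/\log z\le b_0\ell_0.\tag{4.3}$$
In particular, $\xi_0\ell_0^2$ is small. For $\tau\in[0,1]$, put
$$b=b_0e^\tau,\qquad \ell=\log(1/b),\qquad \xi=\xi_0e^{-\tau},$$
$$\nu_2=\xi(\xi_0\ell_0-\xi\ell),\qquad \nu_1=\xi-\nu_2,\qquad k=1-\tfrac12\nu_1-\tfrac34\nu_2.$$
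These numbers are nonnegative. Also put
$$\nu(w)=\nu_1w+\nu_2w^2,\qquad\gamma=\nu(\tfrac12),\qquad\psi(w)=\nu(w)-\gamma=\xi(w-\tfrac12)+\nu_2(w-\tfrac12)^2,$$
so that $k+\nu(1)=1+\gamma$.

**The inverted component.** We use a spatial version of the shock model of Marshall and Olkin (1967). Let $x_0$ be exponential with rate $k$. Independently, let holes $B_j$ arrive at Poisson times $x_j>0$, those of size $y$ at rate $\nu_y$. Put
$$E(s)=\min\big(\{x_0\}\cup\{x_j:s\in B_j\}\big).$$
Then $1/E$ is simple max-stable. So $Y=-1/\log(1-e^{-E})$ is inverted max-stable, with
$$\theta_Y(h_0)=k+\nu(1)-\nu(\tfrac14)=1+\xi/4-\nu_2/16.\tag{4.4}$$
Write $v(t)=1-e^{-bt}$ and $x(t)=-\log v(t)$. Then $bY$ is a single storm. Its onset is $t=x^{-1}(x_0)$, and each $x_j<x_0$ gives a hole of depth $\log\{x^{-1}(x_j)/t\}$.

**The max-stable component.** Let $\mu^0$ be the measure on shapes with density
$$2^{-u-2n-2}\,\frac{n!}{n+1}\,\max(1,r_n)^{-n-1},\qquad r_0:=0.\tag{4.5}$$
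It gives mass $2^{-n-1}$ to each value of $n$, so it is a probability measure. Put
$$\Lambda=\xi_0^{-1/2},\qquad G(w)=\frac{b\,e^{\ell\psi(w)}}{1+(1-k)(1-e^{-\Lambda})}.$$
Define a signed measure $\widetilde\mu$ by the generating functions
$$G(w)\{1-\Lambda\nu(w)\}\ \ (n=0),\qquad G(w)\,\nu_{y_1}\mathbf 1\{r_1<\Lambda\}\ \ (n=1),\qquad 0\ \ (n\ge2).$$
A dot denotes $\partial_\tau$. Cauchy's inequality on $|w|=2$ gives
$$|\widetilde\mu|+|\dot{\widetilde\mu}|\le Cb\,\mu^0.\tag{4.6}$$

Let $q=1/2$ if $s=s'$, and $q=1/4$ if $\|s-s'\|=h_0$. Summing over shapes, we find
$$\int\mathbb E\min\{W_\zeta(s),W_\zeta(s')\}\,d\widetilde\mu=G(q)\big[1+\{\nu(1)-\nu(q)\}(1-e^{-\Lambda})\big].\tag{4.7}$$
For $q=1/2$ this equals $b$. For $q=1/4$, both it and its derivative in $\tau$ equal $b+O(b\xi\ell)$.

Finally, let
$$\mu=\tfrac12\mu^0+\kappa_0\delta_\varnothing-\widetilde\mu,\qquad \kappa_0=1-\tfrac12\int\mathbb EW_\zeta(s)\,d\mu^0\in[\tfrac12,1].$$
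For small $b_*$, (4.6) gives $\mu^0/4\le\mu-\kappa_0\delta_\varnothing\le\mu^0$. By (4.1) and (4.7), the storms with intensity $dt\,\mu$ produce $(1-b)X$, with $X$ simple max-stable. Taking $X$ independent of $Y$, we obtain
$$Z_\tau=\max\{(1-b)X,bY\}\in\mathcal M .$$

Form $(T,\mathcal D)$ from all the storms, without recording which one is $bY$. The next lemma is proved in Appendix B.

**Lemma 4.3.** *Under (4.3), with $b_*$ small enough, the Fisher information of $(T,\mathcal D)$ is at most $C(b_0^2\xi_0\ell_0)^2$ for all $\tau\in[0,1]$.*

**Proposition 4.4.** *For every network and all $N\ge1$, $h_0>0$ and $z\ge1$, we have $\mathcal R\ge c\,\omega_L(N^{-1/2})$.*

*Proof.* Assume (4.3), and put $t=1/z$ and $d=e^{-\tau}/4$. Below, $o(1)$ tends to zero uniformly as $b_*\to0$.

By (4.1) and (4.7), $\partial_\tau\{a\theta_X(h_0)\}=-b\{1+o(1)\}$. Next, $x(t)=1/\xi_0+\ell+O(b)$. So (4.4) gives $(\theta_Y-1)x(t)=d+O(\xi\ell)$, and the remainder has derivative $O(\xi\ell)$. Since
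$$\log S_p(t)=-a\theta_Xt+\log\{1-2v(t)+v(t)^{\theta_Y}\},$$
we obtain
$$\partial_\tau\log S_p(t)=-bt\,\{1-(1+d)e^{-d}+o(1)\}.$$
As $d\ge1/(4e)$ and $S_p(t)\ge e^{-2}$, it follows that $|\partial_\tau\chi(h_0,z)|\ge cb_0$. With $\sigma=N^{-1/2}$, Lemmas 4.2 and 4.3 yield
$$\mathcal R\ge c\min\Big\{b_0,\ \frac{L\sigma}{b_0\log(1/b_0)}\Big\}.\tag{4.8}$$

Define $z_*$ by $1/\log z_*=b_*\log(1/b_*)$. For $z<z_*$, the proposition follows from (4.2). For $z\ge z_*$, let $b_1\le b_*$ solve $b_1\log(1/b_1)=1/\log z$, and let $b_2=\min\{b_*,\varphi(L\sigma)\}$. The choice $b_0=\max(b_1,b_2)$ satisfies (4.3).

If $b_0=b_1$, then (4.8) is at least $c\min(b_2,L^2\sigma)$. If $b_0=b_2$, it is at least $cb_2$, because $b_2^2\log(1/b_2)\le CL\sigma$. Both bounds are at least $c\,\omega_L(\sigma)$. $\square$

## 5. Examples of station networks

By Theorem 2.1, a network affects the order of the minimax risk only through its set of distances. Consider $K$ stations in the unit square. Let $\overline{\mathcal R}$ be the average of $\mathcal R$ over $h_0\in[1/4,1/2]$, and write $\omega=\omega_L(N^{-1/2})$.

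**Corollary 5.1.** *For all $N\ge1$ and $z\ge1$:*

1. *Every network with $K\ge2$ satisfies $\overline{\mathcal R}\ge c(K^{-1}+\omega)$.*
2. *For $K\ge2$ independent uniform stations, the expectation of $\overline{\mathcal R}$ over the network is at most $C(K^{-1}+\omega)$.*
3. *For the grid $\{1/n,\dots,1\}^2$, with $K=n^2\ge4$, we have $\overline{\mathcal R}\asymp K^{-1/2}(\log K)^{1/4}+\omega$.*

*Proof.* At least half of $[1/4,1/2]$ lies at distance at least $1/(16|\mathcal H|)$ from $\mathcal H$. So the average of $\sqrt\delta$ is at least $c|\mathcal H|^{-1/2}$. Since $|\mathcal H|\le K^2$, this proves (1).

For (2), fix $h_0$ and $x\in(0,1)$. Let $V$ count the pairs whose distance $h$ satisfies $|h/h_0-1|\le x$. Then $\mathbb EV\ge cK^2x$. Disjoint pairs are independent, and two pairs sharing a station are both counted with probability at most $Cx^2$. Hence $\operatorname{Var}V\le\mathbb EV+CK^3x^2$, and Chebyshev's inequality gives
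$$\mathbb P(\delta>x)\le\min\{1,\ C/(K^2x)+C/K\}.$$
Integrating against $dx/(2\sqrt x)$ yields $\mathbb E\sqrt\delta\le C/K$.

For (3), let $m_1<m_2<\cdots$ be the positive integers that are sums of two squares. We use two published results. Landau (1908) proved that $O(x/\sqrt{\log x})$ of them are at most $x$. Hooley (1971) proved that, for fixed $0\le\alpha<5/3$,
$$\sum_{m_{i+1}\le x}(m_{i+1}-m_i)^\alpha=O\big(x(\log x)^{(\alpha-1)/2}\big).$$

The first result gives $|\mathcal H|\le CK/\sqrt{\log K}$, and hence the lower bound. For the upper bound we may assume $K$ large. Every $\sqrt{m_i/K}$ with $m_i<K$ belongs to $\mathcal H$. If $m_i\le Kh_0^2\le m_{i+1}$, then $\delta\le16(m_{i+1}-m_i)/K$. So the average of $\sqrt\delta$ is at most
$$CK^{-3/2}\sum_{m_{i+1}\le K}(m_{i+1}-m_i)^{3/2}\le CK^{-1/2}(\log K)^{1/4}.\qquad\square$$

## 6. Conclusion

We have found the order of the best worst-case absolute error for model-free prediction of $\chi(h_0,z)$ in the class $\mathcal M$. As $N\to\infty$, uniform consistency is possible exactly when $\delta\to0$ and $\log z=o(\sqrt N)$. The level term changes regime when $\log z$ is of order $N^{1/6}(\log N)^{-1/3}$. For the averaged risk of Section 5, random networks are optimal up to a constant, while a square grid needs more than quadratically many stations to match their distance term.

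These statements concern independent replicates from an exactly specified max-mixture. The constant in the upper bound is not explicit. The lower bound for the level term uses non-ergodic processes, so it does not rule out better rates under a quantitative spatial mixing assumption.

## Appendix A.

*Proof of Lemma 3.2.* Suppose that the lemma fails. Then there are $p_j\to p_0$ in $P$ such that $f_j=f(p_j,\cdot)$ satisfies $\|f_j\|_{\mathcal K}>j\|f_j\|_I$, where the norms are suprema.

The ring of holomorphic germs at $p_0$ is local and Noetherian. Let $\mathfrak m$ be its maximal ideal, and let $\mathcal J$ be the ideal generated by the germs $f(\cdot,w)$, $w\in I$. Finitely many of these germs generate $\mathcal J$.

Fix a complex measure $\lambda$ on $\mathcal K$, and put $g(p)=\int f(p,w)\,\lambda(dw)$. For each $l$, the Taylor coefficients of $f$ in $p$ at $p_0$, of order less than $l$, span a finite-dimensional space of holomorphic functions on $\Omega$. By the identity theorem, evaluations at points of $I$ span its dual. On this space, $\lambda$ therefore agrees with a finite combination of such evaluations, so $g\in\mathcal J+\mathfrak m^l$.

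Krull's intersection theorem gives $g\in\mathcal J$. Hence $|g(p_j)|\le A_\lambda\|f_j\|_I$ for some $A_\lambda<\infty$ and all large $j$. The functions $jf_j/\|f_j\|_{\mathcal K}$ are thus weakly bounded in $C(\mathcal K)$. Their norms equal $j$, which contradicts the uniform boundedness principle. $\square$

## Appendix B.

*Proof of Lemma 4.3.* Put $\mathcal E=b_0^2\xi_0\ell_0$. By (4.3), the quantities $b\xi^2$, $b^2\xi\ell$ and $(b\xi\ell)^2$ are all at most $C\mathcal E$. For $0<t\le T$, write
$$r=\log(T/t),\qquad H=1+T+|\log t|+|\log T|.$$
The letter $M$ denotes a majorant of the form $CH^C\exp(Cb_0\ell_0H)$. We write $f=O^*(\eta)$ if $|f|+|\dot f|\le\eta M$, uniformly in $\tau\in[0,1]$ and $|w|\le2$.

By Cauchy's inequality, a bound on a generating function gives the same bound, times $2^{-u}$, on its coefficients. For small $b_*$, each of the finitely many majorants used below is integrable against $e^{-T/2}dt\,dT$ on $\{t<T\}$, and against $e^{-T/2}dT$ on $\{t=T\}$.

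**Step 1. The cancellation.** We have $G=kbe^{\ell\psi}+O^*(b\xi^2)$. With $g=w-\frac12$,
$$b\psi e^{\ell\psi}=b\xi g+b(\nu_2+\xi^2\ell)g^2+O^*(b\xi^3\ell^2).$$
Our choice of parameters gives $b\xi=b_0\xi_0$ and $\nu_2+\xi^2\ell=\xi\xi_0\ell_0$. Therefore
$$G\psi=b_0\xi_0(g+\xi_0\ell_0g^2)+O^*(\mathcal E).\tag{B.1}$$
The main term does not depend on $\tau$.

**Step 2. The censored densities.** Fix $T$. Let $\mu_T$ and $\widetilde\mu_T$ be the densities of $dt\,\mu$ and $dt\,\widetilde\mu$ after censoring. By (4.5) and (4.6),
$$\mu_T\ge c\,2^{-u}8^{-n}n!\,H^{-n-1},\qquad|\dot\mu_T|\le Cb\,\mu_T.\tag{B.2}$$
The generating function of $\widetilde\mu_T$ is $G\{1-\min(r,\Lambda)\nu\}$ for $n=0$, and $G\nu_{y_1}\mathbf 1\{r_1<\Lambda\}$ for $n=1$. Since $\mathbf 1\{r\ge\Lambda\}\le\xi_0r^2$, these equal
$$G(1-r\nu)+O^*(\mathcal E)\quad(n=0),\qquad G\nu_{y_1}+O^*(\mathcal E)\quad(n=1).\tag{B.3}$$

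Let $Q_T$ be the density of the storm $bY$ after censoring at this fixed $T$. Its listed holes come from the points $x_j\in(x(T),x(t))$, and $u$ is the total size of the holes with $x_j<x(T)$. Put $J(t)=t|x'(t)|=bt/(e^{bt}-1)$. The generating function of $Q_T$ is
$$ke^{-kx(t)}|x'(t)|\cdot e^{-\nu(1)\{x(t)-x(T)\}}\prod_{j=1}^n\nu_{y_j}J(te^{r_j})\cdot e^{x(T)\{\nu(w)-\nu(1)\}}.$$
Using $k+\nu(1)=1+\gamma$, this simplifies to
$$Q_T(w)=kbe^{-bt}\,e^{x(T)\nu(w)-\gamma x(t)}\prod_{j=1}^n\nu_{y_j}J(te^{r_j}).\tag{B.4}$$

Now $x(t)=\ell-\log t+\phi(bt)$, where $\phi(y)=\log\{y/(1-e^{-y})\}$ satisfies $\phi(0)=0$ and $0\le\phi'\le1/2$. Hence
$$x(T)\nu-\gamma x(t)=\ell\psi-\psi\log t-r\nu+O^*(b\xi).$$
The part after $\ell\psi$ is bounded by $C\xi H$, as is its derivative. Also $0<J\le1$, $|\dot J|\le C$, and $J=1+O^*(b)$ on $(0,T]$.

For $n=0$, expanding the exponential gives
$$e^{bt}Q_T(w)=G(1-r\nu)-G\psi\log t+O^*(\mathcal E).\tag{B.5}$$
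This equals $b+O^*(b\xi\ell)$. So removing the factor $e^{bt}$ changes the coefficients with $u\ge1$ by only $2^{-u}O^*(\mathcal E)$.

For $n=1$, (B.4) gives $Q_T(w)=G\nu_{y_1}+O^*(\mathcal E)$.

For $n\ge2$, it gives $Q_T(w)=O^*(b(C\xi)^n)$, while $\widetilde\mu_T=0$. In this case (B.2) yields
$$\frac{|Q_T|+|\dot Q_T|}{\mu_T}\le bM\,\frac{(C\xi H)^n}{n!}\le b\xi^2M .$$

Recall that $\dot\mu_T=-\dot{\widetilde\mu}_T$. Combining the three cases with (B.1)–(B.3), we obtain, for every non-flat censored storm,
$$|Q_T|+|\dot Q_T|\le b\xi\ell\,M\mu_T,\qquad|\dot Q_T+\dot\mu_T|\le\mathcal EM\mu_T.\tag{B.6}$$

**Step 3. The information in $T$.** In this step $M$ is evaluated at $t=T$. Flat storms of the max-stable component arrive at rate $\kappa=\mu(\varnothing)\in[1/2,2]$, and $\kappa+G(0)$ does not depend on $\tau$.

The storm $bY$ is flat with onset density $q(t)=kbe^{-bt}v(t)^\gamma$. So the hazard rate of $T$ is
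$$\lambda(T)=\kappa+\frac{q(T)}{1-\int_0^Tq}.$$
Direct integration gives
$$e^{bT}\Big(1-\int_0^Tq\Big)=1+(e^{bT}-1)\Big(1-\frac{k\,v(T)^\gamma}{1+\gamma}\Big).$$
The last term is nonnegative and is $O^*(b\xi\ell)$. Thus $1/2\le\lambda\le3$. By (B.5) with $w=0$ and $t=T$,
$$\lambda(T)=\kappa+G(0)-G(0)\psi(0)\log T+O^*(\mathcal E).$$
Now (B.1) gives $|\dot\lambda|\le\mathcal EM$. The score of $T$ is $\dot\lambda(T)/\lambda(T)-\int_0^T\dot\lambda$, and the density of $T$ is at most $3e^{-T/2}$. So the information in $T$ is at most $C\mathcal E^2$.

**Step 4. The information in $\mathcal D$ given $T$.** The storm $bY$ either starts after $T$, or is the flat storm at $T$, or belongs to $\mathcal D$. Summing over these possibilities, the conditional density of $\mathcal D$ is proportional to
$$\Big(\prod_{\mathcal D}\mu_T\Big)\Big(1+\sum_{\mathcal D}f\Big),\qquad f=\frac{Q_T}{A\,\mu_T},\qquad A=1-v(T)^k+\frac{q(T)}\kappa .$$

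Concavity of $v\mapsto v^k$ gives $A\ge ke^{-bT}$. Also $v(T)^k=v(T)e^{(1-k)x(T)}=O^*(b)$ and $q(T)=O^*(b)$. Hence $1/A=1+O^*(b)$. By (B.2) and (B.6),
$$|f|+|\dot f|\le b\xi\ell M,\qquad|\dot\mu_T/\mu_T+\dot f|\le\mathcal EM .$$

These bounds justify differentiating the normalizing constant under the integral. The conditional score is therefore $\Sigma-\mathbb E(\Sigma\mid T)$, where
$$\Sigma=\sum_{\mathcal D}\Big(\frac{\dot\mu_T}{\mu_T}+\dot f\Big)-\frac{(\sum_{\mathcal D}\dot f)(\sum_{\mathcal D}f)}{1+\sum_{\mathcal D}f}.$$
It satisfies $|\Sigma|\le C\mathcal E(1+\sum_{\mathcal D}M)^2$.

The conditional law of $\mathcal D$ has density at most $1+\sum_{\mathcal D}M$ with respect to the Poisson law of intensity $\mu_T$ on non-flat storms. Under that law, onsets arrive on $(0,T)$ at rate at most 1. By the inequality $(\sum_{\mathcal D}M)^5\le|\mathcal D|^4\sum_{\mathcal D}M^5$ and Mecke's formula,
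$$\mathbb E(\Sigma^2\mid T)\le C\mathcal E^2\Big\{1+(1+T)^4\int_0^TM^5\,dt\Big\}.$$
The expectation over $T$ is at most $C\mathcal E^2$. Adding the bound from Step 3 proves the lemma. $\square$
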